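# A Short Proof of the IID Regret Lower Bound for Experts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short, self-contained proof of the non-asymptotic lower regret bound for learning from expert advice under metric loss and independent and identically distributed (IID) data.

Take $N$ experts and $T$ periods. Under absolute loss, the minimax regret has order $\sqrt{T\log N}$ when first $T$ and then $N$ tends to infinity ([4, 5]). Regret cannot grow faster than $T$, so that rate does not hold for all $N$ and $T$. The main result of Spece's dissertation ([9], Theorem 4) is a bound that does. For any metric loss with two available points at distance $\delta$, IID data force expected regret at least

$$\frac{\delta}{16\log_2 3}\min\left\{T,\sqrt{T\log_2N}\right\}.$$

Theorem 1 below proves this under the same hypotheses, with a constant four times as large.

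The proof indexes the experts by the vertices of a cube, a standard device ([2, 6]), so that the best expert's advantage is a sum of absolute values of lazy random walks. It then bounds each walk $S$ by computing $\mathbb{E}\,w^S$ at a single point $w$ of the unit circle. That one computation gives the dependence on both $N$ and $T$. Its only tools are independence, the triangle inequality, and $(1-1/T)^T\le 1/e$. No Khintchine-type inequality, tail estimate, higher moment, testing bound, or division of time into blocks is needed.

Section 2 defines the game and Section 3 contains the entire proof. Section 4 compares the result with the known upper bound. Section 5 credits earlier work and compares the proofs.

## 2 Problem Setup: A Sequential Game

Fix $N,T\in\{1,2,\dots\}$, a set $Z$ of predictions, and a set $Y$ of outcomes. Superscripts on the players' moves and on random draws index time.

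> **Game 1: Experts.** For $t=1,\dots,T$:
> 1. Nature announces the advice $x^t=(x^t_1,\dots,x^t_N)\in Z^N$.
> 2. Learner predicts $z^t\in Z$.
> 3. Nature announces the outcome $y^t\in Y$, and Learner loses $\mathrm{d}(z^t,y^t)$.

The hypotheses, which are those of Theorem 4 of [9], are that

**(C1)** $\mathrm{d}$ is a metric on $Z\cup Y$, and

**(C2)** $Z\cap Y$ contains two distinct points $y_{+1}$ and $y_{-1}$.

Write $\delta:=\mathrm{d}(y_{+1},y_{-1})$.

### 2.1 Player Strategies

Learner's prediction $z^t$ may be any function of $x^1,y^1,\dots,x^{t-1},y^{t-1},x^t$. In particular, it need not agree with any expert. Nature chooses a countably supported distribution on $Z^N\times Y$ and draws the pairs $(x^t,y^t)$ from it independently.

### 2.2 Objective

The **regret** is

$$\mathrm{R}_T:=\sum_{t=1}^T\mathrm{d}(z^t,y^t)-\min_{1\le i\le N}\sum_{t=1}^T\mathrm{d}(x_i^t,y^t),$$

and the **value** of the game is

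$$\underline{\mathrm{Val}}_T:=\inf_{\text{Learner}}\ \sup_{\text{Nature}}\ \mathbb{E}\,\mathrm{R}_T .$$

The supremum ranges over the strategies for which the expectation exists. Those used below have finite support, so it exists for them. Restricting Learner to follow an expert can only raise the value, so the lower bound also covers that version of the game.

## 3 Lower Bounds

### 3.1 Approximation of Sums

**Lemma 1 (Lazy Walk).** Let $1\le k\le T$. Let $S$ be the sum of $T$ independent copies of a random variable $\xi$ that equals $+1$ and $-1$ with probability $\frac1{2k}$ each, and $0$ otherwise. Then

$$\mathbb{E}|S|\ \ge\ \left(1-\frac1e\right)\sqrt{\frac{T}{2k}}.$$

*Proof.* Choose $w\in\mathbb{C}$ with $|w|=1$ and $\operatorname{Re}w=1-k/T$. Then

$$|1-w|^2=2-2\operatorname{Re}w=\frac{2k}{T}
\qquad\text{and}\qquad
\mathbb{E}\,w^{\xi}=1-\frac1k+\frac{\operatorname{Re}w}{k}=1-\frac1T .$$

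Consecutive powers of $w$ are at distance $|1-w|$, so $|1-w^s|\le|s|\,|1-w|$ for every integer $s$. By independence,

$$1-\frac1e\ \le\ 1-\left(1-\frac1T\right)^T=\left|\mathbb{E}\left(1-w^S\right)\right|\ \le\ \sqrt{\frac{2k}{T}}\;\mathbb{E}|S| .\qquad\square$$

### 3.2 Game Value Bounds

**Theorem 1 (Value Lower Bound).** Under Conditions (C1) and (C2), for all $N,T\ge1$,

$$\underline{\mathrm{Val}}_T\ \ge\ \frac{1-1/e}{4}\;\delta\,\min\left\{T,\sqrt{T\log_2N}\right\}.$$

*Proof.* If $N=1$, the right side is $0$, and the constant data $x_1^t=y^t=y_{+1}$ give $\mathrm{R}_T\ge0$. So let $N\ge2$ and put

$$k:=\min\left\{T,\lfloor\log_2N\rfloor\right\}.$$

*Nature.* Since $2^k\le N$, the experts can be given labels $a_1,\dots,a_N\in\{-1,+1\}^k$ so that every sign vector occurs. In each period, draw a uniform coordinate $J^t\in\{1,\dots,k\}$ and a uniform sign $\varepsilon^t$, all draws being independent. Set

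$$x_i^t:=y_{a_i(J^t)},\qquad y^t:=y_{\varepsilon^t}.$$

These data are IID with finite support. For each coordinate $j$, the sum

$$S_j:=\sum_{t=1}^T\varepsilon^t\,\mathbf 1\{J^t=j\}$$

is distributed as the $S$ of Lemma 1.

*Learner.* The prediction $z^t$ is independent of $\varepsilon^t$. By the triangle inequality,

$$\mathbb{E}\,\mathrm{d}(z^t,y^t)=\frac12\,\mathbb{E}\left[\mathrm{d}(z^t,y_{+1})+\mathrm{d}(z^t,y_{-1})\right]\ \ge\ \frac\delta2. \tag{A1}$$

*Experts.* In period $t$, expert $i$ loses $\frac\delta2\left(1-a_i(J^t)\,\varepsilon^t\right)$. Because every sign vector is a label,

$$\min_i\sum_{t=1}^T\mathrm{d}(x_i^t,y^t)=\frac\delta2\left(T-\max_i\sum_{j=1}^k a_i(j)S_j\right)=\frac\delta2\left(T-\sum_{j=1}^k|S_j|\right). \tag{Id2}$$

By (A1), (Id2), and Lemma 1, every strategy of Learner has

$$\mathbb{E}\,\mathrm{R}_T\ \ge\ \frac\delta2\sum_{j=1}^k\mathbb{E}|S_j|\ \ge\ \left(1-\frac1e\right)\delta\sqrt{\frac{kT}{8}}. \tag{A3}$$

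Substituting $k\ge\frac12\min\{T,\log_2N\}$ finishes the proof. $\square$

**Remark.** Since $\frac{1-1/e}{4}>0.158$ and $\frac1{16\log_23}<0.0395$, Theorem 1 implies Theorem 4 of [9].

**Remark.** Nature need not know the horizon. Take $k:=\lfloor\log_2N\rfloor$ for every $T$. Nothing changes when $k\le T$. When $k>T$, so that $k\ge2$, run the proof of Lemma 1 with $w=-1$. It gives

$$2\,\mathbb{E}|S|\ \ge\ 1-\left(1-\frac2k\right)^T\ \ge\ 1-e^{-2T/k}\ \ge\ \left(1-e^{-2}\right)\frac Tk,$$

where the last step uses concavity of $u\mapsto1-e^{-2u}$ on $[0,1]$. Hence $\mathbb{E}\,\mathrm{R}_T\ge\frac14(1-e^{-2})\,\delta T$, and a single distribution witnesses Theorem 1 at all horizons.

## 4 Upper Bounds

The lower bound is used in [9] to show that adversarial data are at most a constant factor harder than IID data. Approximation (A3) reduces that factor from $16\log_23\approx25.4$ to $4.5$.

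Let $\mathrm{Adv}_T:=\inf_{\text{Learner}}\sup\mathrm{R}_T$, where the supremum is over all sequences in $(Z^N\times Y)^T$. The comparison uses the following published guarantee, which plays no part in Section 3.

**Theorem 2 (Hedge; [5], Theorem 2.2).** Suppose $Z$ is a convex subset of a real vector space, and the loss takes values in $[0,1]$ and is convex in its first argument. For $N\ge2$, the exponentially weighted average forecaster with learning rate $\sqrt{8\ln(N)/T}$ has regret at most $\sqrt{T\ln(N)/2}$ on every sequence.

**Corollary 1 (Competitiveness).** Suppose Conditions (C1) and (C2), $N\ge2$, and

**(C3)** $Z$ is convex and, on $Z\times Y$, $\mathrm{d}$ is convex in its first argument and at most $\delta$.

Then, for all $T\ge1$,

$$\underline{\mathrm{Val}}_T\ \le\ \mathrm{Adv}_T\ \le\ 4.5\,\underline{\mathrm{Val}}_T .$$

*Proof.* The first inequality holds because an average is at most a supremum. For the second, let $k$ be as in the proof of Theorem 1, and note that $\frac12\ln N\le\lfloor\log_2N\rfloor$. Theorem 2 applied to $\mathrm{d}/\delta$, together with $\mathrm{R}_T\le\delta T$, gives

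$$\mathrm{Adv}_T\le\delta\min\left\{T,\sqrt{T\ln(N)/2}\right\}\le\delta\sqrt{kT}.$$

Now apply (A3) and $\sqrt8/(1-1/e)<4.5$. $\square$

## 5 Conclusion

At $k=1$, Lemma 1 is the familiar fact that a simple random walk has mean absolute value at least a constant times $\sqrt T$. Its proof is no longer for general $k$, because laziness only moves the point $w$. The bound for all $N$ and $T$ under IID data therefore takes no more analysis than the bound for two experts.

### 5.1 Other Relevant Literature

Earlier proofs of bounds of this order follow four routes.

**Blocks.** The closest argument, and the shortest I know of, is that of Ben-David, Pál, and Shalev-Shwartz ([2]). It splits time into $k$ equal blocks, compares Learner with the majority label on each block, and cites Khintchine's inequality to obtain $\sqrt{kT/8}$. Identity (Id2) is their majority computation with a random schedule. Their advice changes from block to block, so it is not IID.

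With a random schedule, the usual tools need more steps. One can condition on the number $n_j$ of visits to coordinate $j$, apply Khintchine's inequality, and then bound $\mathbb{E}\sqrt{n_j}$ from below. Alternatively, one can expand the second and fourth moments of $S_j$ and interpolate by Hölder's inequality (the fourth moment method, [3]). Lemma 1 replaces either argument with the expectation of a single three-valued variable.

**Testing.** IID sampling of a cube's coordinates is the standard construction behind lower bounds of Assouad type ([6, 1]; for a recent instance, see Appendix G.7.1 of [11]), and I take it from there. Those proofs bias the labels. They then need a family of $2^k$ distributions, a reduction to hypothesis testing, a bound on how well neighboring distributions can be distinguished, and a choice of bias. They bound excess risk, and an online-to-batch step converts this to regret. For regret against the best expert in hindsight, one distribution with fair labels suffices.

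**Tails.** Orabona and Pál ([8]) use independent experts and bound the binomial tail from below, through McKay's inequality, an estimate of Mills' ratio, and Stirling's formula. They recover the asymptotically optimal constant, which Theorem 1 does not. Their bound requires $T\ge7$ and $N\le e^{T/3}$, and it subtracts a term of order $\sqrt T$ that makes it vacuous for small $N$.

**Recurrence.** Spece ([9]) also uses independent experts. The two-expert case comes from symmetrization and the Marcinkiewicz–Zygmund inequality. It is lifted to $N$ experts by a super-additivity lemma and a halving recurrence over epochs, supported by monotonicity and exchangeability arguments. That machinery is stated for more general function classes, which this note does not treat.

Three smaller ingredients are also borrowed. Fair random outcomes as a way to neutralize Learner appear in [4]. The extension (A1) to metric loss is the observation in Lemma 9 of [9], reproved above. Estimating absolute moments through characteristic functions is classical: von Bahr and Esseen ([10]) and Haagerup ([7]) do so by integrating over all frequencies, and $|1-\mathbb{E}\,e^{i\theta S}|\le|\theta|\,\mathbb{E}|S|$ is a textbook inequality. The contribution here is the observation that one frequency, matched to the laziness of the walk, yields the whole theorem.

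### 5.2 Future Work

The best constants in Theorem 1 and Corollary 1 are not determined here. Finding them would probably require making use of the experts that the cube leaves redundant when $N$ is not a power of two.
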